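# An Extrapolated CQ Algorithm and a Curvature Condition for Gaussian Signal Recovery below the Statistical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** A split feasibility problem determines a signal in a closed convex set $C$ from $M$ Gaussian measurements only when $M$ is at least about the statistical dimension $\delta$ of the tangent cone. This article shows that an algorithm which accesses $C$ only through exact projections can need far fewer measurements. We attach to the signal a concave profile that increases to $\delta$, and we propose an extrapolated CQ algorithm. For every closed convex $C$ containing the signal, its error decreases geometrically to the noise level, with high probability, once $M$ exceeds a constant multiple of $\ell+\Delta\log^5(2+\delta/M)$. Here $\Delta$ is the largest scaled curvature of the profile and $\ell$ measures the linear part of the projection. Both are at most $\delta$ and can be much smaller. The guarantee covers a number of iterations of order $M/\log^6(2+\delta/M)$ and requires $\log(2+\delta)$ to be at most of that order. A worst-case lower bound for projection algorithms shows that neither $\ell$ nor $\Delta$ can be removed. For the $\ell_1$ ball of exact radius, vanishing relative sparsity and uniformly distributed nonzero entries, any fraction above one third of the Donoho–Tanner number of measurements suffices.

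**Keywords:** split feasibility problem; signal recovery problem; CQ algorithm; extrapolation; statistical dimension; phase transition

**MSC:** 47J25; 65K10; 94A12; 60D05

## 1. Introduction

All spaces in this article are Euclidean, and $\|\cdot\|$ denotes the Euclidean or operator norm. Let $C\subset\mathbb R^N$ and $Q\subset\mathbb R^M$ be nonempty closed convex sets with metric projections $P_C$ and $P_Q$, and let $A$ be an $M\times N$ matrix. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$\Omega:=\{x\in C: Ax\in Q\}. \tag{1}$$
Byrne [2] solved it by the CQ algorithm
$$x_{n+1}=P_C\big[x_n-\tau A^T(I-P_Q)Ax_n\big].$$
Yang [3] replaced $C$ and $Q$ by half-spaces $C_n$ and $Q_n$, and López et al. [4] chose the step size without using $\|A\|$. In 2024, Suebcharoen et al. [5] combined two adaptive steps with an inertial extrapolation:
$$\begin{aligned}\omega_n&=x_n+\chi_n(x_n-x_{n-1}),\qquad y_n=\omega_n-\tau_n\nabla f_n(\omega_n),\\ x_{n+1}&=\alpha_n\nabla h(x_n)+\beta_nx_n+\gamma_nP_{C_n}[y_n-\tau_n'\nabla f_n(y_n)],\end{aligned}\tag{2}$$
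where $f_n=\frac12\|(I-P_{Q_n})A(\cdot)\|^2$ and $\nabla h$ is a contraction. They proved strong convergence to a point of $\Omega$ when the extrapolation vanishes fast enough. For the contraction used in their experiments, this point is the minimum-norm element of $\Omega$.

The purpose of (2) in [5] is to recover a signal $x^*\in C$ from Gaussian measurements $b\approx Ax^*$, with $Q=\{b\}$. For this purpose every SFP solver meets the same obstacle. Donoho and Tanner [6] showed for the $\ell_1$ ball, and Amelunxen et al. [7] for general convex sets, that the event $\Omega=\{x^*\}$ has a phase transition at $M\approx\delta$. Here $\delta$ is the statistical dimension of the tangent cone of $C$ at $x^*$. Below the transition, solving (1) no longer identifies the signal.

The known rates for general convex sets stop at the same place. Oymak, Recht and Soltanolkotabi [8] proved that the CQ iteration contracts by about $\sqrt{8\delta/M}$ when $M>8\delta$, and more slowly down to $M\approx\delta$. Approximate message passing [9] with $P_C$ as its denoiser attains the factor $\sqrt{\delta/M}$ in the proportional limit [10]. The number $\delta$ appears because it is the worst-case normalized risk of $P_C$ in Gaussian denoising [11].

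For particular structures, the transition has been passed by replacing $P_C$ with a specially designed nonconvex rule. Examples are reweighting [12], firm shrinkage within message passing [13,14], and methods that exploit the distribution of the nonzero amplitudes [15,16]. To our knowledge, no such result is available for an arbitrary convex set given only by its projection.

This article provides one. For a standard Gaussian vector $g$, consider the profile
$$\delta(t)=\mathbb E\big[\|g\|^2-\operatorname{dist}^2(g,\,t(C-x^*))\big],\qquad \Delta(t)=-\tfrac12t^2\delta''(t).$$
We will see that $\Delta(t)\ge0$ and
$$\delta=\delta(0)+2\int_0^\infty\Delta(t)\,\frac{dt}{t}. \tag{3}$$
Thus the SFP pays for the *integral* of the curvature over all scales. Our algorithm pays only for its *supremum* $\Delta$, up to a power of $\log(2+\delta/M)$, and for a linear term $\ell$. This is Theorem 1, which concerns Gaussian matrices, exact projections and a number of iterations nearly proportional to $M$. Theorem 2 shows that, in the worst case, going substantially below $\Delta$ measurements costs exponentially many projections.

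As in (2), the algorithm takes several steps per iteration and extrapolates. The extrapolation, however, is between projections of one point perturbed at different noise levels, and it does not vanish. Where $C$ resembles a cone with apex $x^*$, the bias of $P_C$ is proportional to the noise level and cancels.

Several ingredients are borrowed. Adding noise and extrapolating back is the idea of SIMEX [17], and for the $\ell_1$ ball it imitates firm shrinkage [13]. The profile is related to the variational analysis of least squares in [18]. The passage from denoising to recovery follows the message passing literature, through Gaussian conditioning [9,19] and orthogonalization [20], with held-out measurements as in [21]. The contribution claimed here is the curvature bound for general convex sets, the resulting recovery theorem, and its lower bound.

Section 2 collects the tools. Section 3 contains the algorithm and the two general theorems. Section 4 treats sparse signals.

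## 2. Preliminaries

We write $a\lesssim b$ or $a=O(b)$ for a bound with an absolute constant, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. A vector or matrix is *standard Gaussian* if its entries are independent $N(0,1)$ variables. The letters $g$ and $\xi$ denote independent standard Gaussian vectors.

**Proposition 1** (standard; see [22,23] for (ii) and (iii)).

(i) *For a closed convex set $D$, the point $P_Dx\in D$ is characterized by $\langle x-P_Dx,y-P_Dx\rangle\le0$ for all $y\in D$. Consequently,*
$$\|y-P_Dx\|^2\le\|x-y\|^2-\operatorname{dist}^2(x,D)\qquad(y\in D). \tag{4}$$
*Moreover, $P_D$ is nonexpansive and $\nabla\operatorname{dist}^2(\cdot,D)=2(I-P_D)$.*

(ii) *If a real function $F$ is $L$-Lipschitz, then $\operatorname{Var}F(g)\le L^2$ and $\mathbb P(|F(g)-\mathbb EF(g)|>Ls)\le2e^{-s^2/2}$.*

(iii) *A square-integrable vector function of $g$ has an orthogonal Hermite expansion $\sum_{d\ge0}H_d(g)$ by degree, and for $0\le q\le1$,*
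$$\mathbb E\big[H_d(qg+\sqrt{1-q^2}\,\xi)\mid g\big]=q^dH_d(g).$$

(iv) (Markov's inequality) *A polynomial $p$ of degree at most $r$ satisfies $\max_{[0,1/2]}|p'|\le4r^2\max_{[0,1/2]}|p|$.*

**Definition 1.** Let $x^*\in C$. For $0<t<\infty$ put $D_t=t(C-x^*)$. These sets contain $0$ and increase with $t$. Let $D_0$ be their intersection, and let $D_\infty$, the tangent cone, be the closure of their union. Define
$$P_t=P_{D_t},\qquad \psi_t(g)=\|g\|^2-\operatorname{dist}^2(g,D_t)=\max_{y\in D_t}\big(2\langle g,y\rangle-\|y\|^2\big),\qquad\delta(t)=\mathbb E\psi_t(g).$$

By dominated convergence, $\delta(\cdot)$ is continuous and nondecreasing on $[0,\infty]$. The statistical dimension is $\delta:=\delta(\infty)=\mathbb E\|P_\infty g\|^2$.

**Definition 2.** Let $P_tg=\sum_dH_{t,d}(g)$ be the Hermite expansion, and put
$$\ell(t)=\|H_{t,1}\|_{L^2}^2=\big\|\mathbb E[(P_tg)g^T]\big\|_F^2,\qquad v(t)=\sum_{d\ge2}\|H_{t,d}\|_{L^2}^2.$$
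The *curvature*, the *linear dimension* and the *nonlinear variance* of $(C,x^*)$ are
$$\Delta=\operatorname*{ess\,sup}_{t>0}\big(-\tfrac12t^2\delta''(t)\big),\qquad\ell=\sup_{0<t\le\infty}\ell(t),\qquad v=\sup_{0<t\le\infty}v(t).$$

Lemma 3 will show that $\Delta$ is well defined. If $C$ is a subspace, then $\ell=\delta=\dim C$ and $\Delta=v=0$.

The next two lemmas are versions of known arguments. We include the proofs to fix the form in which they are used.

**Lemma 1** (cf. [24]). *Let $F:\mathbb R^N\to\mathbb R$ be $L$-Lipschitz, let $G$ be an $N\times d$ standard Gaussian matrix, and let $s\ge\sqrt d$. With probability at least $1-e^{-s^2}$,*
$$\sup_{\|\theta\|=1}|F(G\theta)-\mathbb EF(g)|\lesssim Ls.$$

**Proof.** For unit vectors $\theta,\theta'$, the vectors $X=G(\theta+\theta')/2$ and $Y=G(\theta-\theta')/2$ are independent. Given $X$, the difference $F(X+Y)-F(X-Y)$ has mean zero. By Proposition 1(ii), it is subgaussian with parameter $L\|\theta-\theta'\|$. Dudley's tail bound [22, Section 8.1] bounds the oscillation of $F(G\theta)$ on the sphere by $O(Ls)$. Proposition 1(ii) controls its value at one point. ∎

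**Lemma 2** (cf. [9,19]). *Let $H$ be an $m\times N'$ standard Gaussian matrix, $d\le\min\{m,N'\}$, and $s\ge\sqrt d$. Let $W=[w_1,\dots,w_d]$ have orthonormal columns, and let $U=[u_1,\dots,u_d]$ be the Gram–Schmidt orthonormalization of $HW$.*

(i) *Suppose each $w_j$ is determined by $(Hw_i,H^Tu_i)_{i<j}$ and by randomness independent of $H$. Then $HW$ has full column rank almost surely. On an enlarged probability space there is a standard Gaussian matrix $G$ such that $\|H^TU-\sqrt m\,W-G\|\lesssim s$ with probability at least $1-e^{-s^2}$.*

(ii) *If the vectors $H^Tu_i$ are not used in choosing the $w_j$, then $\|U^THW-\sqrt m\,I\|\lesssim s$ with probability at least $1-e^{-s^2}$.*

**Proof.** (i) Reveal $Hw_1,H^Tu_1,Hw_2,\dots$ in this order. By induction, given the first $j-1$ pairs, the block of $H$ from $\{w_1,\dots,w_{j-1}\}^\perp$ to $\{u_1,\dots,u_{j-1}\}^\perp$ is standard Gaussian. Indeed, the next pair exposes only one column and then one row of that block.

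It follows that $\beta_j=\langle u_j,Hw_j\rangle$ has the law $\chi_{m-j+1}$, and that $H^Tu_j=\beta_jw_j+g_j'$ with $g_j'$ conditionally standard Gaussian in $\{w_1,\dots,w_j\}^\perp$. Here we used $\langle u_j,Hw_i\rangle=0$ for $i<j$.

Let $Z$ be an independent upper triangular matrix with standard Gaussian entries on and above the diagonal. The vectors $g_j=g_j'+\sum_{i\le j}Z_{ij}w_i$ form a standard Gaussian matrix $G$, and
$$H^TU-G=W(\operatorname{diag}(\beta_j)-Z).$$
Jensen's inequality, by comparison with a full Gaussian matrix, gives $\mathbb E\|Z\|\le2\sqrt d$. Also $|\mathbb E\beta_j-\sqrt m|\lesssim\sqrt d$. Concentration and a union bound finish the proof.

(ii) Now $HW$ is itself standard Gaussian. Its triangular factor $U^THW$ has diagonal entries of law $\chi_{m-j+1}$ and independent standard Gaussian entries above the diagonal. The same estimates apply. ∎

## 3. Main Result

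The following requirements are in force for the algorithm.

**(R1)** $C\subset\mathbb R^N$ is closed and convex, $x^*\in C$, and $P_C$ can be evaluated exactly.

**(R2)** $b=Ax^*+\nu\zeta$ with $\nu\ge0$. The matrix $A$ and the vector $\zeta$ are standard Gaussian, and are independent of each other and of $C$, $x^*$ and $x_0$.

**(R3)** The rows of $(A,b)$ are split into $(A_1,b_1)$ and $(A_2,b_2)$, with $M_1\ge M_2$ rows.

**(R4)** $T,J\ge1$ and $R\ge2$ are integers, and $q_i=i/R$ for $1\le i\le R$.

---

**Algorithm 1** Extrapolated CQ algorithm (ECQA)

**Initialization:** Choose $x_0\in\mathbb R^N$ and start the list $\mathcal L=(x_0)$.

**Iterative Steps:** For $n=0,\dots,T-1$:

**Step 1.** Orthonormalize the lists $(A_1y-b_1)_{y\in\mathcal L}$ and $(A_2y-b_2)_{y\in\mathcal L}$ by the Gram–Schmidt process, skipping dependent vectors. Call the resulting matrices $U_n$ and $U_n'$, and put
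$$p_n=\frac{U_nU_n'^T(A_2x_n-b_2)}{\sqrt{M_1M_2}},\qquad\sigma_n=\|p_n\|,\qquad z_n=x_n-A_1^Tp_n.$$
If $\sigma_n=0$, let all later iterates equal $x_n$ and stop.

**Step 2.** Draw new independent standard Gaussian vectors $\xi_{n,1},\dots,\xi_{n,J}$. For $i=1,\dots,R$, append to $\mathcal L$ the point
$$y_{n,i}=\frac1J\sum_{j=1}^JP_C\Big(z_n+\sigma_n\sqrt{q_i^{-2}-1}\;\xi_{n,j}\Big).$$

**Step 3.** Let $x_{n+1}$ minimize $\|A_2x-b_2\|$ over the affine hull of $y_{n,1},\dots,y_{n,R}$.

---

The point $y_{n,R}=P_C(x_n-A_1^Tp_n)$ is a CQ step with a corrected residual. For $R=2$, Step 3 has the inertial form $x_{n+1}=y_{n,2}+\chi_n(y_{n,2}-y_{n,1})$ with an adaptive $\chi_n$. One iteration uses $R$ products with $A$, one with $A_1^T$, and at most $RJ$ projections. The iterates need not lie in $C$.

The analysis has three parts. The first shows that the curvature controls how fast the projection changes with the scale.

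**Lemma 3.**

(i) *For $0\le t\le t'\le\infty$, we have $\|P_tg\|^2\le\psi_t(g)$ and $\|P_{t'}g-P_tg\|^2\le\psi_{t'}(g)-\psi_t(g)$. The function $\sqrt{\psi_{t'}-\psi_t}$ is $1$-Lipschitz. In particular, $\ell(t)+v(t)\le\delta$.*

(ii) *The profile is concave, its derivative is locally Lipschitz on $(0,\infty)$, identity (3) holds, and $\Delta\le\delta$. For $0<t<t'<\infty$,*
$$\|P_{t'}g-P_tg\|_{L^2}\le\sqrt\Delta\,\log(t'/t). \tag{5}$$

**Proof.** (i) Apply (4) with $D=D_t$, $y=0$, and then with $D=D_{t'}$, $y=P_tg$. The function $w=\psi_{t'}-\psi_t$ has gradient $2(P_{t'}-P_t)$. Hence $\|\nabla w\|\le2\sqrt w$, and $\sqrt w$ is $1$-Lipschitz.

(ii) Write $p=P_tg$ and $p'=P_{t'}g$. Differentiating $\operatorname{dist}^2(g,D_t)=t^2\operatorname{dist}^2(g/t,D_1)$ in $t$ gives
$$\dot\psi_t(g)=2\langle g-p,p\rangle/t.$$
Since $p=tP_1(g/t)$, this derivative is locally Lipschitz in $t$, with a constant proportional to $\|g\|^2$. Therefore $\delta'(t)=\mathbb E\dot\psi_t(g)$ is locally Lipschitz.

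Because $(t/t')p'\in D_t$, Proposition 1(i) gives $\langle g-p,p'-p\rangle\le\frac12(t'-t)\dot\psi_t(g)$. Exchanging $t$ and $t'$ and adding the two inequalities, we obtain
$$\|p'-p\|^2\le\tfrac12(t'-t)\big(\dot\psi_t(g)-\dot\psi_{t'}(g)\big).$$
This proves concavity. It also gives
$$\mathbb E\|p'-p\|^2\le(t'-t)\int_t^{t'}\frac{\Delta}{u^2}\,du=\Delta\,\frac{(t'-t)^2}{tt'}.$$
Subdividing $[t,t']$ ever more finely and using the triangle inequality in $L^2$ yields (5).

By concavity, $0\le t\delta'(t)\le2(\delta(t)-\delta(t/2))$, which tends to zero as $t\to0$ and as $t\to\infty$. Integration by parts then gives (3).

Finally, $(1\pm\epsilon)p\in D_{(1\pm\epsilon)t}$, so
$$\psi_{(1+\epsilon)t}(g)+\psi_{(1-\epsilon)t}(g)-2\psi_t(g)\ge-2\epsilon^2\|p\|^2.$$
Thus $-\frac12t^2\delta''(t)\le\mathbb E\|p\|^2\le\delta$ almost everywhere. ∎

The second part studies extrapolation when $z_n-x^*$ is exactly Gaussian. Call $a\in\mathbb R^R$ *admissible* if $\sum_ia_iq_i=1$ and $\|a\|_1\le2R$. For $\sigma>0$ and $\xi=(\xi_1,\dots,\xi_J)$, define
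$$Y^a_\sigma(g,\xi)=\frac1J\sum_{j=1}^J\sum_{i=1}^Ra_i\,P_{q_i/\sigma}\Big(q_ig+\sqrt{1-q_i^2}\,\xi_j\Big),\qquad\Phi(\sigma)=\min_{a\text{ admissible}}\|Y_\sigma^a\|_{L^2}.$$
The relation $P_C(x^*+u/t)=x^*+P_t(u)/t$ shows that
$$\sum_ia_iq_i\,y_{n,i}-x^*=\sigma_n\,Y^a_{\sigma_n}\Big(\frac{z_n-x^*}{\sigma_n},\xi_n\Big). \tag{6}$$
So $\sigma\Phi(\sigma)$ is the root mean square error of the best admissible extrapolation at noise level $\sigma$.

**Proposition 2.** *For every $\sigma>0$, we have $\Phi(\sigma)\le\sqrt\delta$ and*
$$\Phi(\sigma)\le\sqrt\ell+\frac R{R-1}\sqrt\Delta+R\sqrt v+2R\sqrt{(\ell+v)/J}. \tag{7}$$
*If $R=8r^2$ and $J=4^r$ for an integer $r\ge1$, then*
$$\Phi(\sigma)\le\sqrt\ell+(R\log R)\sqrt\Delta+2R\,2^{-r}\sqrt\delta, \tag{8}$$
$$\limsup_{\sigma\to0}\Phi(\sigma)\le\sqrt{\ell(\infty)}+2R\,2^{-r}\sqrt\delta. \tag{9}$$

**Proof.** The choice $a=(0,\dots,0,1)$ gives the first assertion.

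Now let $a$ be admissible with $\sum_ia_i=0$, and put $t=1/\sigma$. Let $\bar Y$ be obtained from $Y_\sigma^a$ by replacing every $P_{q_it}$ with $P_t$. Each argument of a projection is standard Gaussian, so (5) gives
$$\|Y^a_\sigma-\bar Y\|_{L^2}\le\sqrt\Delta\sum_i|a_i|\log(1/q_i).$$
By Proposition 1(iii),
$$\mathbb E[\bar Y\mid g]=\sum_{d\ge0}\Big(\sum_ia_iq_i^d\Big)H_{t,d}(g).$$
The coefficient of $H_{t,0}$ is zero and that of $H_{t,1}$ is one. Given $g$, the vector $\bar Y$ is an average of $J$ independent copies of one random vector. That vector has unconditional variance at most $\|a\|_1^2(\ell(t)+v(t))$. Consequently,
$$\Phi(\sigma)\le\sqrt{\ell(t)}+\sqrt\Delta\sum_i|a_i|\log\frac1{q_i}+\sqrt{v(t)}\,\sup_{d\ge2}\Big|\sum_ia_iq_i^d\Big|+\|a\|_1\sqrt{\frac{\ell(t)+v(t)}J}. \tag{10}$$
Taking $a_R=R$, $a_{R-1}=-R$ and all other entries zero proves (7).

Next let $R=8r^2$, and let $p$ be a polynomial of degree at most $r$. Every point of $[0,1/2]$ is within $1/R$ of a node $q_i\le1/2$. Markov's inequality therefore gives $\max_{[0,1/2]}|p|\le2\max_{q_i\le1/2}|p(q_i)|$. A second application gives
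$$|p'(0)|\le R\max_{q_i\le1/2}|p(q_i)|.$$
By the Hahn–Banach theorem, there is a vector $a$, supported on these nodes, with $\|a\|_1\le R$ and $\sum_ia_ip(q_i)=p'(0)$ for all such $p$. Then $a$ is admissible, and $\sum_ia_iq_i^d$ vanishes for $d=0$ and for $2\le d\le r$. For $d>r$ its modulus is at most $R2^{-r}$. Inequality (10) now gives (8).

For (9), use the same $a$ but replace $P_{q_it}$ with $P_\infty$. By Lemma 3(i), the cost of this replacement tends to zero as $\sigma\to0$. ∎

The third part transfers these bounds to the algorithm, which reuses the same measurements at every step.

**Proposition 3.** *There are absolute constants $c_0,c_1>0$ with the following property. Assume (R1)–(R4) and*
$$\eta:=\sqrt{\frac{TR+\log(2+\delta)}{M_2}}\le c_0.$$
*Then ECQA is almost surely well defined. With probability at least $1-e^{-T}$, it stops early only if $x_n=x^*$, and every completed iteration satisfies*
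$$\|x_{n+1}-x^*\|\le\Big((1+c_1\eta)\frac{\Phi(\sigma_n)}{\sqrt{M_1}}+c_1R\eta\Big)\sqrt{\|x_n-x^*\|^2+\nu^2}. \tag{11}$$

**Proof.** Put $d=TR+1$ and $s=\eta\sqrt{M_2}$. Then $d\le M_2$ for small $c_0$, and $\sqrt d\lesssim s\le\eta\sqrt{M_1}$. We will use at most $R\delta+T+3$ concentration bounds. Each is applied with deviation parameter a large absolute multiple of $s$, so that all of them hold together with probability at least $1-e^{-T}$.

*Part 1: the point $z_n$ is a Gaussian perturbation of $x^*$, up to a small error.* Append to $A$ the column $\zeta$ and $d$ further independent Gaussian columns. Call the result $\tilde A$, with row blocks $\tilde A_1$ and $\tilde A_2$. Put $e(x)=(x-x^*,-\nu,0)$, so that $Ax-b=\tilde Ae(x)$.

Orthonormalize the vectors $e(y)$, $y\in\mathcal L$, in order of appearance. After the run, complete them by a fixed rule to a matrix $W$ with $d$ orthonormal columns. Let $W_n$ be the part available in Step 1 of iteration $n$.

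Given $\tilde A_2$ and the vectors $\xi_{n,j}$, Lemma 2(i) applies to $\tilde A_1$. Given $\tilde A_1$ and these vectors, Lemma 2(ii) applies to $\tilde A_2$, because the algorithm never multiplies by $A_2^T$. Inductively, both blocks are almost surely injective on the span constructed so far. Hence the algorithm is well defined, and $U_n,U_n'$ are the orthonormalizations of $\tilde A_1W_n,\tilde A_2W_n$. For all $n$,
$$\|\tilde A_1^TU_n-\sqrt{M_1}\,W_n-G_n\|\lesssim s,\qquad\|U_n'^T\tilde A_2W_n-\sqrt{M_2}\,I\|\lesssim s, \tag{12}$$
where $G_n$ consists of the initial columns of a single standard Gaussian matrix. The second bound also holds for the whole of $W$.

Write $e(x_n)=W_n\alpha$ and $p_n=U_nc$, and put $\tau_n=\|e(x_n)\|=\|\alpha\|$. The second bound in (12) gives $\|\sqrt{M_1}\,c-\alpha\|\lesssim\eta\tau_n$. In particular,
$$\sigma_n=\|c\|=(1+O(\eta))\,\tau_n/\sqrt{M_1}. \tag{13}$$
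So $\sigma_n=0$ only if $\tau_n=0$. The first bound in (12) then gives
$$\|e(x_n)-\tilde A_1^Tp_n+G_nc\|\lesssim\eta\tau_n.$$
Let $G$ be the first $N$ rows of the Gaussian matrix. Restricting to the first $N$ coordinates, we find a unit vector $\theta_n\in\mathbb R^d$ with
$$\Big\|\frac{z_n-x^*}{\sigma_n}-G\theta_n\Big\|\lesssim\eta\sqrt{M_1}. \tag{14}$$

*Part 2: a bound that is uniform in $\sigma_n$ and $\theta_n$.* The function $\sigma\mapsto\sum_i\delta(q_i/\sigma)$ is continuous and monotone, with values in $[0,R\delta]$. Split $[0,\infty]$ into at most $R\delta+1$ intervals on each of which it varies by at most one.

For such an interval $I=[\sigma^-,\sigma^+]$, put $w_i=(\psi_{q_i/\sigma^-}-\psi_{q_i/\sigma^+})^{1/2}$. By Lemma 3(i), $w_i$ is $1$-Lipschitz, $\|w_i(g)\|_{L^2}\le1$, and
$$\|P_{q_i/\sigma}u-P_{q_i/\sigma'}u\|\le w_i(u)\qquad(\sigma,\sigma'\in I).$$
In particular, $\Phi$ varies by at most $2R$ on $I$. Fix an interior point $\sigma_I$ of $I$ and a minimizer $a$ for $\Phi(\sigma_I)$. Define
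$$F_I(g)=\mathbb E_\xi\|Y^a_{\sigma_I}(g,\xi)\|+\sum_i|a_i|\,\mathbb E_\xi\,w_i\Big(q_ig+\sqrt{1-q_i^2}\,\xi_1\Big).$$
This function is $4R$-Lipschitz. For every positive finite $\sigma\in I$, it dominates $\mathbb E_\xi\|Y^a_\sigma(g,\xi)\|$ and has mean at most $\Phi(\sigma)+4R$.

Apply Lemma 1 to each $F_I$. Together with (14), this shows for the interval containing $\sigma_n$ that
$$F_I\Big(\frac{z_n-x^*}{\sigma_n}\Big)\le\Phi(\sigma_n)+O(R\eta\sqrt{M_1}).$$
The vectors $\xi_{n,j}$ are independent of $(z_n,\sigma_n)$, and $\|Y^a_\sigma\|$ is $2R$-Lipschitz in $\xi$. By Proposition 1(ii) and (6), the point $x^\circ$ of the affine hull in Step 3 that is nearest to $x^*$ satisfies
$$\|x^\circ-x^*\|\le\sigma_n\big(\Phi(\sigma_n)+O(R\eta\sqrt{M_1})\big). \tag{15}$$

*Part 3: Step 3 nearly finds $x^\circ$.* By (12), for $w,w'$ in the range of $W$,
$$\big|M_2^{-1}\langle\tilde A_2w,\tilde A_2w'\rangle-\langle w,w'\rangle\big|\lesssim\eta\|w\|\|w'\|.$$
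Take $w=e(x_{n+1})-e(x^\circ)$. The two minimality conditions are $\langle e(x^\circ),w\rangle=0$ and $\langle\tilde A_2(e(x^\circ)+w),\tilde A_2w\rangle=0$. For small $c_0$, they imply
$$\|x_{n+1}-x^\circ\|\lesssim\eta\|e(x^\circ)\|\le\eta(\|x^\circ-x^*\|+\nu).$$
Combining this with (13), (15) and $\nu\le\tau_n$ proves (11). ∎

The main theorem follows.

**Theorem 1.** *There are absolute constants $c_2,c_3,c_4>0$ with the following property. Assume (R1)–(R4), let $0<\epsilon<1$, and take $M_2=\lfloor\epsilon M/8\rfloor$. Consider either of two settings.*

(i) *(Arbitrary convex sets.) Put $L=\log((2+\delta/M)/\epsilon)$, $r=\lceil c_2L\rceil$, $R=8r^2$ and $J=4^r$. Assume $T+\log(2+\del ta)\le c_3\epsilon^3M/L^6$, and set*
$$\rho=\frac{\min\{\sqrt\delta,\ \sqrt\ell+c_4L^{5/2}\sqrt\Delta\}}{\sqrt M}+\epsilon.$$

(ii) *(Small nonlinear variance.) Put $R=\lceil17/\epsilon\rceil$ and $J=R^4$. Assume $v\le c_3\epsilon^4M$ and $T+\log(2+\delta)\le c_3\epsilon^6M$, and set*
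$$\rho=\frac{\sqrt\ell+\sqrt\Delta}{\sqrt M}+\epsilon.$$

*If $\rho<1$, then with probability at least $1-e^{-T}$ the iterates of ECQA satisfy*
$$\|x_n-x^*\|^2\le\rho^{2n}\|x_0-x^*\|^2+\frac{\rho^2}{1-\rho^2}\,\nu^2\qquad(0\le n\le T). \tag{16}$$

**Proof.** We first show that, in both settings,
$$\Phi(\sigma)/\sqrt M\le\rho-3\epsilon/4\qquad\text{for all }\sigma>0. \tag{17}$$

In setting (i), choose $c_2$ so large that $16r^22^{-r}\le\frac14e^{-L}$. Then $2R2^{-r}\sqrt\delta\le\epsilon\sqrt M/4$. Also $R\log R\le c_4L^{5/2}$ for a suitable $c_4$. So (17) follows from (8) and $\Phi\le\sqrt\delta$.

In setting (ii), the assumption $\rho<1$ gives $\ell,\Delta<M$. By (7), $\Phi(\sigma)$ exceeds $\sqrt\ell+\sqrt\Delta$ by at most
$$\Big(\frac1{16}+18\sqrt{c_3}+\frac{2\sqrt2}{17}\Big)\epsilon\sqrt M.$$
This is less than $\epsilon\sqrt M/4$ for small $c_3$, which proves (17).

In both settings, the condition on $T$ implies $M_2\ge\epsilon M/16$ and
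$$R^2\eta^2\le R^3(T+\log(2+\delta))/M_2\lesssim c_3\epsilon^2.$$
For small $c_3$, Proposition 3 therefore applies and $c_1R\eta\le\epsilon/8$. Since $\sqrt{M/M_1}\le1+\epsilon/8$, the factor in (11) is at most
$$(1+\epsilon/8)^2(\rho-3\epsilon/4)+\epsilon/8\le\rho.$$
Thus $\|x_{n+1}-x^*\|^2\le\rho^2(\|x_n-x^*\|^2+\nu^2)$, and (16) follows by induction. ∎

**Remark 1.** With $\epsilon=1/4$, part (i) gives $\rho\le1/2$ once $M$ exceeds a constant multiple of $\ell+\Delta\log^5(2+\delta/M)$. The number of projections per iteration is polynomial in $(2+\delta/M)/\epsilon$, whatever $N$ is. The algorithm does not use $\ell$, $\Delta$ or $\nu$, and any known upper bound for $\delta$ may be used in the definition of $L$.

**Remark 2.** In setting (i), inequality (9) gives a better factor at small scales. There is a number $\bar\sigma>0$, depending on $C$, $x^*$ and the parameters, such that every iteration with $\sigma_n\le\bar\sigma$ has factor at most $\sqrt{\ell(\infty)/M}+\epsilon$. Moreover, $\ell(\infty)=\delta$ only if $P_\infty$ is linear. Thus $\ell(\infty)<\delta$ whenever the tangent cone is not a subspace.

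The term $\ell$ cannot be removed, since a signal in a subspace of dimension $\ell$ is not determined by fewer than $\ell$ measurements. We now show that $\Delta$ cannot be removed either, for any ratio $\Delta/\delta$. Hiding a spike on a ball is a classical device in oracle lower bounds (cf. [25]).

**Theorem 2.** *Let $1\le M<\Delta_0\le\delta_0$. There are a dimension $N$ and a random pair $(C,x^*)$ with $x^*\in C$, $\|x^*\|=1$ and*
$$|\sqrt\delta-\sqrt{\delta_0}|\le2,\qquad\sqrt\Delta\le\sqrt{\Delta_0}+1,\qquad\ell,v\le3,$$
*that has the following property. Let $A$ be any $M\times N$ matrix independent of the pair. Consider a randomized algorithm that is given $A$ and $b=Ax^*$, and that accesses $C$ only through at most $n_0$ evaluations of $P_C$. Its output $\hat x$ satisfies*
$$\mathbb P\big(\|\hat x-x^*\|\le\tfrac12\big)\le2(n_0+2)\exp\big(-c(\sqrt{\Delta_0}-\sqrt M)^2\big),$$
*where $c>0$ is an absolute constant.*

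**Proof.** Take $N=2m$ with $m$ large, and put
$$\varrho_1=\sqrt{\Delta_0/(m-1)},\qquad\varrho_2=\sqrt{(\delta_0-\Delta_0)/(m-1)}.$$
Let $\theta$ be uniform on the unit sphere of $\mathbb R^m$, and let $B$ be the ball of radius $\varrho_1$ about $0$. Let $K_2\subset\mathbb R^m$ be a fixed circular cone of half-angle $\arcsin\varrho_2$. Define
$$C=\operatorname{conv}(B\cup\{\theta\})\times K_2,\qquad x^*=(\theta,0).$$
The tangent cone $K_1$ of the first factor is circular, with half-angle $\arcsin\varrho_1$.

Split $g\in\mathbb R^m$ into its coordinate $\gamma$ along the axis of $K_i$ and its transversal part $g^\perp$. Since $\|P_{K_i}g\|=\max\{\langle g,y\rangle:y\in K_i,\ \|y\|\le1\}$, we have
$$\big|\,\|P_{K_i}g\|-\varrho_i\|g^\perp\|\,\big|\le|\gamma|.$$
So the statistical dimensions $\delta_i$ of the two cones satisfy $|\sqrt{\delta_i}-\varrho_i\sqrt{m-1}|\le1$. Profiles add over products, and the profile of $K_2$ is constant. Hence $\delta=\delta_1+\delta_2$, and $\Delta\le\delta_1$ by Lemma 3(ii).

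In each factor, the axial coordinate of $P_tg$ has variance at most one. The transversal part has second moment at most $\varrho_i^2\delta_i$. Therefore $\ell(t)+v(t)\le3$ for large $m$, and all the stated bounds on the parameters hold.

Proposition 1(i) shows that the projections of $z$ onto $B$ and onto $\operatorname{conv}(B\cup\{\theta\})$ agree whenever
$$\langle z,\theta\rangle\le\varrho_1\|z\|. \tag{18}$$
Run the algorithm with the projection onto $B\times K_2$ in place of $P_C$. Let $\Pi$ project onto the row space of the first $m$ columns of $A$. The queries and the output of this run depend on $\theta$ only through $\Pi\theta$. Given $A$ and $\Pi\theta$, the vector $\theta-\Pi\theta$ is uniform on a sphere of radius at most one, in a space of dimension at least $m/2$.

Put $u=(\sqrt{\Delta_0}-\sqrt M)/2$. By concentration on the sphere [22, Section 5.1], each of the bounds
$$\|\Pi\theta\|\le\frac{\sqrt M+u}{\sqrt m},\qquad\langle z,\theta-\Pi\theta\rangle\le\frac{u\|z\|}{\sqrt m}$$
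fails with probability at most $2e^{-4cu^2}$. Here $z$ is the first block of any one query or of the output.

If none of these $n_0+2$ bounds fails, then (18) holds for all such $z$. The run then coincides with the true run, and $\|\hat x-x^*\|^2\ge1-\varrho_1^2>1/4$. ∎

Theorem 1(ii) applies to these sets. As $\Delta_0\to\infty$ with $\log\delta_0=o(\Delta_0)$, ECQA contracts whenever $M/\Delta_0$ stays above one by a fixed margin. Below one by a fixed margin, every projection algorithm needs exponentially many projections. The threshold $\Delta_0$ is therefore sharp for this family, although $\delta/\Delta_0$ may be arbitrarily large.

## 4. Exemplifications in Sparse Signal Recovery

We return to the type of signal used in [5]. Let $x^*$ have $k$ nonzero entries, and take
$$C=\{x:\|x\|_1\le\|x^*\|_1\},\qquad\lambda=\sqrt{2\log(N/k)}.$$
All limits are taken as $k\to\infty$ and $k/N\to0$. The experiments in [5] use $k/N=1/16$ and an approximate radius, so the results below concern a sparser regime. Let $\operatorname{clip}$ truncate each coordinate to $[-\lambda,\lambda]$.

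**Lemma 4.** *Uniformly in $x^*$ and $t>0$,*
$$\delta=(1+o(1))\lambda^2k,\qquad\|P_tg+\operatorname{clip}(tx^*)\|_{L^2}^2=o(\lambda^2k).$$

**Proof.** Let $S$ be the support of $x^*$, and put $\Gamma(y)=\|tx^*\|_1-\|tx^*+y_S\|_1$. Then $y\in D_t$ if and only if $\|y_{S^c}\|_1\le\Gamma(y)$. The function $\varphi(y)=2\lambda\Gamma(y)-\|y\|^2$ is maximized at $y^\circ=-\operatorname{clip}(tx^*)$. By strong concavity,
$$\varphi(y)\le\varphi(y^\circ)-\|y-y^\circ\|^2.$$

Put $w=g-\operatorname{clip}(g_{S^c})$. Then $\mathbb E\|w\|^2\le k+Ne^{-\lambda^2/2}=2k$. For $y\in D_t$,
$$2\langle g,y\rangle-\|y\|^2\le\varphi(y)+2\|w\|\|y\|.$$
Since $\Gamma(y)\le\sqrt k\|y\|$, this gives $\delta\le(\lambda+\sqrt2)^2k$. Taking $y=P_tg$ also gives
$$\delta(t)\le\varphi(y^\circ)-\mathbb E\|P_tg-y^\circ\|^2+2\sqrt{2k\delta}. \tag{19}$$

For a lower bound, choose $k'=\lceil\lambda k\rceil$ disjoint blocks of size $\lfloor(N-k)/k'\rfloor$ in $S^c$. Let $y'$ equal $1/k'$ at the largest coordinate of $g$ in each block, and zero elsewhere. Then
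$$\|y'\|_1=1,\qquad\|y'\|^2=1/k',\qquad\mathbb E\langle g,y'\rangle=(1+o(1))\lambda. \tag{20}$$
The point $y^\circ+\Gamma(y^\circ)y'$ lies in $D_t$, and $0\le\Gamma(y^\circ)\le\lambda k$. Hence $\delta(t)\ge\varphi(y^\circ)-o(\lambda^2k)$.

Comparison with (19) proves the second assertion. The first follows because $\varphi(y^\circ)=\lambda^2k$ for large $t$. ∎

**Theorem 3.** *Assume (R2) and the setting of this section. Let the nonzero entries of $x^*$ be independent copies of a fixed random variable $X$ with $0<|X|\le2$. Put*
$$\kappa=\sup_{\theta>0}\ \theta^{-2}\,\mathbb E\big[X^2\mathbf 1\{|X|\le\theta\}\big],$$
*and suppose that $M/(\lambda^2k)\to\alpha\in(0,\infty)$.*

(i) *If $\sqrt{\kappa/\alpha}<\rho<1$, there are constants $R$ and $\beta,c>0$ such that ECQA with $J=1$, $M_2=\lfloor\beta M\rfloor$ and $T=\lfloor cM\rfloor$ satisfies (16) with probability tending to one.*

(ii) *If $\alpha<1$ and $\nu=0$, there is $c'>0$ such that, with probability tending to one, the minimum-norm element of $\Omega$ is at distance at least $c'\|x^*\|$ from $x^*$.*

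**Proof.** (i) Put $q=1-1/R$, and take $a_R=R$, $a_{R-1}=-R$. For fixed $R$, Lemma 4 gives, uniformly in $\sigma$,
$$\Phi(\sigma)\le R\,\|\operatorname{clip}(x^*/\sigma)-\operatorname{clip}(qx^*/\sigma)\|+o(\lambda\sqrt k).$$
Let $\theta=\lambda\sigma/q$. Coordinates with $|x_j^*|>\theta$ contribute nothing to the first term. Every other coordinate contributes at most $|x_j^*|/\sigma$ in modulus. Thus the square of the first term is at most
$$\frac{\lambda^2}{q^2}\sum_j\Big(\frac{x_j^*}{\theta}\Big)^2\mathbf 1\{|x_j^*|\le\theta\}.$$
The functions $u\mapsto(u/\theta)^2\mathbf 1\{u\le\theta\}$ have total variation at most two on $[0,\infty)$. By the Glivenko–Cantelli theorem, the sum is at most $(\kappa+o(1))k$ in probability, uniformly in $\theta$. Therefore
$$\sup_\sigma\Phi(\sigma)/\sqrt M\le q^{-1}\sqrt{\kappa/\alpha}+o(1).$$
Also $\log(2+\delta)=o(M)$. Choose $R$ large, then $\beta$ small, and then $c$ small. Conditionally on $x^*$, Proposition 3 gives (11) with a factor at most $\rho$, and (16) follows.

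(ii) Choose $\theta>0$ with $\pi:=\mathbb P(|X|\ge\theta)>\alpha$. Let $y_j=-\theta\operatorname{sign}(x_j^*)$ on the $k_1$ coordinates where $|x_j^*|\ge\theta$, and $y_j=0$ elsewhere. In probability, $k_1/k\to\pi$ and
$$\frac{\|Ay\|}{\theta k_1}=(1+o(1))\,\lambda\sqrt{\alpha/\pi}. \tag{21}$$

Let $V$ be the set of vectors $y'$ supported on $S^c$ with $\|y'\|_1\le1$ and $\|y'\|^2\le1/k'$. Its support function is $1/\sqrt{k'}$-Lipschitz. By (20), its Gaussian mean is at least $(1-o(1))\lambda$. Apply Lemma 1 to $A^T$, and note that $\sqrt{M/k'}=o(\lambda)$. It follows that, with probability tending to one, $AV$ contains the ball of radius $(1-o(1))\lambda$ about zero.

By (21), some $y'\in V$ then satisfies $A(y+\theta k_1y')=0$. The point $x=x^*+y+\theta k_1y'$ belongs to $\Omega$, and
$$\|x\|^2\le\|x^*\|^2-\theta^2k_1+\theta^2k_1^2/k'=\|x^*\|^2-(\theta^2\pi-o(1))k.$$
Since $\|x^*\|^2\le4k$, the minimum norm in $\Omega$ is smaller than $\|x^*\|$ by a fixed fraction. ∎

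The constant $\kappa$ is the curvature in explicit form. The proof of Lemma 4 shows that the leading term of the profile is $\varphi(y^\circ)$. Its scaled curvature is $\sum_jt^2(x_j^*)^2\mathbf 1\{t|x_j^*|<\lambda\}$, whose supremum is $(\kappa+o(1))\lambda^2k$. Table 1 lists three cases.

**Table 1.** Thresholds from Theorem 3, in units of $2k\log(N/k)$.

| Law of the nonzero entries | Minimum-norm solution fails below | ECQA succeeds above |
|---|---|---|
| Constant modulus | $1$ | $1$ |
| Uniform on $[-2,2]$, as in [5] | $1$ | $1/3$ |
| Logarithm of the modulus uniform on $[-H,0]$ | $1$ | $(1-e^{-2H})/(2H)$ |

For uniform entries, $\nu=0$ and $1/3<\alpha<1$, the minimum-norm limit of (2) has an error comparable with the signal. On the same data, ECQA started at zero reduces the relative error to $\rho^{\lfloor cM\rfloor}$. With probability tending to one, this is accurate enough to identify the support, after which a linear system gives $x^*$ exactly.

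We do not claim a record for sparse recovery itself. A truncated second moment of the same kind governs Bayesian message passing at sublinear sparsity [16], which uses the law of $X$. ECQA obtains these thresholds from evaluations of $P_C$ alone.

## 5. Conclusions

The statistical dimension determines when the SFP has a unique solution, but it does not limit what projections can recover. For Gaussian measurements and any closed convex set containing the signal, ECQA replaces it by the linear dimension and the largest curvature of the profile, up to a logarithmic factor and under the iteration limits of Theorem 1. Both quantities are necessary in the worst case. When the nonlinear variance is negligible and the curvature dominates, the leading constant is sharp as well.

The analysis requires exact projections and covers finitely many iterations, and no numerical experiments are reported. It remains open whether the logarithmic factor can be removed, whether a variant converges to $x^*$ over an infinite horizon, and whether the half-space relaxations of [3,5] can replace $P_C$ at a comparable cost.
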